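\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\tow}{\mathrm{tow}}
\newcommand{\grad}{\nabla}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\title{A Tower Lower Bound for the Gradient Method with\\ Any Monotone Line Search on\\ Nonsmooth Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several standard line searches are known to make the gradient method stall on particular nonsmooth convex functions. This leaves open whether a better line search would make the method efficient. We show that none does, if it forbids increases in the function value. Let $\kappa=LR/\eps$, where $L$ is the Lipschitz constant, $R$ bounds the initial distance to a minimizer and $\eps$ is the accuracy. With prescribed steplengths, about $\kappa^2$ iterations suffice. We give explicit convex functions on which every monotone sequence of gradient steps, from every point of a ball of radius $R/\mathrm{poly}(\kappa)$, needs a number of iterations exceeding a \emph{tower of twos of height} $\Omega(\kappa^2)$. This holds even if the steplengths are chosen with full knowledge of the function. In each even dimension $n$ we obtain the lower bound $(\kappa/(7\sqrt n))^n$, and for infinitely many $n$ we show that $2^{n/\log n}$ iterations are needed to reach a fixed accuracy from a random starting point. In the other direction, a bisection line search has finite worst-case complexity in every fixed dimension.
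\end{abstract}

\section{Introduction}\label{sec:intro}

When a problem has very many variables, it is tempting to run the gradient method whether or not the objective is smooth, and to let a line search choose the steplengths. The classical line searches have one property in common: they do not allow the function value to increase. This paper is about the cost of that property when the objective is convex but not smooth.

For smooth functions, the acceptance conditions of Goldstein \cite{Gol65}, Armijo \cite{Arm66} and Wolfe \cite{Wol69} lead to a satisfactory theory. For nonsmooth convex functions, the examples in \cite{Wol75} and \cite{HUL93} show that exact line searches can produce a non-optimal limit. The work closest to ours is that of Asl and Overton \cite{AO20}, who studied inexact line searches on
\begin{equation}\label{AO}
 a|x^{(1)}|+\sum_{i=2}^n x^{(i)} .
\end{equation}
They proved that if the Armijo parameter exceeds a threshold determined by $a$ and $n$, then every sequence of Armijo--Wolfe steps converges to a point on the kink. If it does not exceed the threshold, the longest such steps drive the function to $-\infty$. They went on to ask whether the general lesson is to make the Armijo parameter small. Failures have since been established for memoryless BFGS \cite{AO21,AO26} and for full BFGS \cite{Xie26}. Each of these results concerns a particular acceptance rule, so none excludes the possibility that a better rule would work well.

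The benchmark is the subgradient method \cite{Sho85}. Let $f$ be convex and $L$-Lipschitz, with a minimizer within distance $R$ of the starting point, and put $\kappa=LR/\eps$. With a suitable constant steplength, this method finds a point with error at most $\eps$ in $\lceil\kappa^2\rceil$ iterations, and this order is optimal among black-box methods in high dimension \cite{NY83}. It is not a descent method, and its line search variant in \cite{FGSS23} also permits increases. Descent methods with polynomial guarantees exist, but they combine many gradients to form each direction \cite{Kiw00}.

In this paper we allow \emph{any} steplengths along the negative gradient for which $f$ does not increase. They may be random, or planned in advance by someone who knows $f$. We show that the number of iterations needed can exceed $\tow(c\kappa^2)$, where $c>0$ is an absolute constant, $\tow(0)=1$, $\tow(i+1)=2^{\tow(i)}$, and noninteger arguments are rounded down. So no fixed number of nested exponentials in $\kappa$ bounds the complexity of any monotone line search. The functions that achieve this have very many variables, but we also show that in fixed even dimension $n$ the number of iterations grows at least like $\kappa^n$, as it does for exhaustive search on a grid.

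As in \cite{AO20}, stability with respect to the starting point is essential. One can delay a monotone method on \eqref{AO} for as long as one likes by starting it extremely close to the kink, but the delay is only logarithmic in the reciprocal of the distance. Our bounds hold throughout a ball whose radius is smaller than $R$ by a factor polynomial in $\kappa$, or with probability $0.99$ for a random starting point. We know of no earlier superpolynomial lower bound that has this stability and covers all monotone line searches.

Three earlier ideas enter the construction. From \cite[\S2]{AO20} we take the observation that a descent step can increase the distance to a sharp kink by only a bounded factor. Forcing a method through successive stages by taking a maximum of functions of separate variables is a standard device from \cite{NY83}. Finally, Du et al.\ \cite{DJL17} made the time spent near one saddle point lengthen the time spent near the next, for a smooth nonconvex function and a fixed steplength. We obtain a similar effect with convex kinks and arbitrary steplengths. The tower comes from a further step: we fit arbitrarily many stages into a block whose contribution to $\kappa^2$ is constant, and prove that no descent sequence can profit from skipping them.

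Section~\ref{sec:fixed} gives the bound in fixed dimension, and Section~\ref{sec:tower} proves the main result. Section~\ref{sec:upper} shows that a specific line search does converge, so the bounds cannot be replaced by an example of outright failure. We compare with subgradient methods in Section~\ref{sec:subgradient} and list what remains open in Section~\ref{sec:conclusion}. Norms are Euclidean, and $\log$ is the natural logarithm.

\section{Lower Bounds in Fixed Dimension for an Arbitrary Line Search}\label{sec:fixed}

The following assumption applies throughout this section and the next.

\begin{assumption}\label{as:descent}
The function $f:\R^n\to\R$ is convex, and $x_0,x_1,\ldots$ is a finite or infinite \emph{descent sequence}: at each step $f$ is differentiable at $x_k$, and
\[
 x_{k+1}=x_k-t_k\grad f(x_k),\qquad t_k>0,\qquad f(x_{k+1})\le f(x_k).
\]
\end{assumption}

We call $t_k$ the \emph{length} of the step. When discussing a single step we write $x$, $t$ and $x^+$ for $x_k$, $t_k$ and $x_{k+1}$, and we use the superscript $+$ for any quantity evaluated at $x^+$. A convex function $F\le f$ is \emph{active} if $F(x)=f(x)$. Every subgradient of an active $F$ at $x$ is a subgradient of $f$, so $F$ is differentiable at $x$ with $\grad F(x)=\grad f(x)$.

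\begin{lemma}\label{lem:step}
Let $u$ be one of the coordinates, and suppose that $F=a|u|+\Phi$ is active, where $a>0$ and $\Phi$ is convex and even in $u$. Suppose that the squares of the entries of $\grad F(x)$ other than the $u$ entry sum to at most $\Gamma<a^2$. Then $u\neq0$ and
\[
 |u^+|\le |u|+\frac{\Gamma t}{a},\qquad t\le\frac{2a|u|}{a^2-\Gamma}.
\]
\end{lemma}

\begin{proof}
Since $F$ is differentiable at $x$, we have $u\ne0$. Since $\Phi$ is convex and even in $u$, the $u$ entry of $\grad F(x)$ is $\gamma\,\sgn(u)$ with $\gamma\ge a$. Let $\tilde x$ be $x^+$ with its $u$ entry replaced by $\sgn(u)|u^+|$. By descent, symmetry and convexity,
\[
 F(x)\ge f(x^+)\ge F(x^+)=F(\tilde x)\ge F(x)+\gamma(|u^+|-|u|)-\Gamma t .
\]
This gives the first inequality. The second follows from $at\le|u^+-u|\le 2|u|+\Gamma t/a$.
\end{proof}

\begin{lemma}\label{lem:sum}
Let $\beta,p>0$, let $s_1,\ldots,s_N>0$ have sum $\tau$, and suppose that $0<r_i\le\beta+(s_1+\cdots+s_{i-1})/p$ for each $i$. Then
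\[
 \sum_{i=1}^N\frac{s_i}{r_i}\ge p\log\Big(1+\frac{\tau}{p\beta}\Big).
\]
\end{lemma}

\begin{proof}
The sum is at least a left Riemann sum for the integral of the decreasing function $s\mapsto1/(\beta+s/p)$ over $[0,\tau]$.
\end{proof}

Now fix an integer $m\ge1$ and a real number $p\ge1$, and put $\sigma=1/\sqrt p$. For $x=(u,v)\in\R^m\times\R^m$, let $\rho_j=\|(u_j,\ldots,u_m)\|$ and define
\begin{equation}\label{f1}
 F_j=3|u_j|+\rho_j-\sigma v_j-20j,\qquad f=\max\{F_1,\ldots,F_m,\,-20(2m+1)\}.
\end{equation}
This function is convex and $\sqrt{17}$-Lipschitz. Its minimum value $-20(2m+1)$ is attained at $u=0$, $v_1=\cdots=v_m=40m/\sigma$, a point of norm $40m^{3/2}\sqrt p$.

Each piece $F_j$ contains a kink like the one in \eqref{AO}. While the iterates work their way out of that kink, the term $\rho_j$ pushes them closer to all the later ones.

\begin{theorem}\label{thm:fixed}
Let $f$ be defined by \eqref{f1} and let $\|x_0\|\le1$. Then
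\[
 f(x_k)-\min f>20m\qquad\text{for all }k\le p^m .
\]
If $m\ge2$ and the error ever falls to $20m$, then some step has $t_k\le\exp(-p^{m-1})$.
\end{theorem}

\begin{proof}
Let $K$ be the first index with $f(x_K)\le-20(m+1)$; if there is none, there is nothing to prove. For each $k<K$ choose an active piece $F_j$. We say that step $k$ has \emph{type} $j$ and \emph{work} $t_k/\rho_j(x_k)$. Lemma~\ref{lem:step}, with $a=3$ and $\Gamma=2$, gives $t\le\frac67|u_j|$, so the work of a step is less than $1$. Besides changing $u_j$, a step of type $j$ adds $\sigma t$ to $v_j$ and multiplies $(u_{j+1},\ldots,u_m)$ by
\begin{equation}\label{factor}
 1-t/\rho_j\in\big(0,\,e^{-t/\rho_j}\big].
\end{equation}
It changes nothing else.

For $1\le j\le m+1$, let $k_j$ be the index of the first step of type at least $j$, or $K$ if there is none. Let $w_{j-1}$ be the total work of the steps before $k_j$, so that $w_0=0$. Fix $j\le m$. By \eqref{factor}, $\rho_j\le e^{-w_{j-1}}$ at iterate $k_j$.

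Between $k_j$ and $k_{j+1}$, all steps have type at most $j$. Those of smaller type do not increase $3|u_j|+\rho_j$. Those of type $j$ do not increase $F_j$, so they increase $3|u_j|+\rho_j$ by at most $\sigma^2t=t/p$. Hence, writing $\tau$ for the total length of the steps of type $j$ taken so far,
\begin{equation}\label{rhobound}
 \rho_j\le 4e^{-w_{j-1}}+\tau/p .
\end{equation}
At iterate $k_{j+1}$ we still have $\rho_i\le1$ and $|v_i|\le1$ for all $i>j$. Either such a piece is active or $k_{j+1}=K$, and in both cases $f\le5-20(j+1)$. On the other hand $f\ge F_j\ge-1-\tau/p-20j$. So $\tau/p\ge14$ at this iterate. Lemma~\ref{lem:sum} and \eqref{rhobound} now give
\[
 w_j-w_{j-1}\ge p\log\big(\tfrac72e^{w_{j-1}}\big)\ge p(1+w_{j-1}).
\]
By induction $w_j\ge p^j$ for $j\geq 1$, and therefore $K>w_m\ge p^m$. Also, a step of type $m$ occurs, and the first one has $t\le\rho_m\le e^{-w_{m-1}}$.
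\end{proof}

\begin{corollary}\label{cor:fixed}
Let $n$ be even and let $\kappa\ge7\sqrt n$. There are an $L$-Lipschitz convex function on $\R^n$ and numbers $R\le3nκ$ and $\eps$, with $LR/\eps\le\kappa$, such that the following holds. Every point of the unit ball is within distance $R$ of a minimizer, and every descent sequence starting in that ball needs more than $(\kappa/(7\sqrt n))^n$ steps to reach error $\eps$.
\end{corollary}

\begin{proof}
Take $m=n/2$, $p=\kappa^2/(81m)$, $L=\sqrt{17}$, $R=41m^{3/2}\sqrt p$ and $\eps=20m$. Then $LR/\eps\le9\sqrt{mp}=\kappa$ and $p^m=(\kappa/(9\sqrt m))^n\ge(\kappa/(7\sqrt n))^n$.
\end{proof}

Choosing $m=\lfloor\kappa^2/(81e)\rfloor$ already gives a lower bound $\exp(\Omega(\kappa^2))$ in dimension $O(\kappa^2)$.

\section{A Tower Lower Bound in High Dimension}\label{sec:tower}

In \eqref{f1}, each piece has its own variable that must be large at the minimizer, and this limits the number of pieces to $O(\kappa^2)$. We now group the pieces into $H$ blocks, with only one such variable per block.

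Block $h$ has $J_h$ pieces. When the block is understood, we write $J=J_h$ and denote its variables by $u_1,\ldots,u_J$, $v_1,\ldots,v_J$, $z$ and $q$. Let $y_h$ be the vector of all the $u$, $v$ and $z$ variables of blocks $h,\ldots,H$, with $y_{H+1}$ empty. The $q$ variables do not belong to any $y_h$. For $1\le j\le J$ put
\[
 \rho_j=\|(u_j,\ldots,u_J,\,y_{h+1})\|,\qquad c_j=2-j/J,\qquad \eta=1/25,
\]
and define
\begin{equation}\label{f2}
\begin{gathered}
 G_j=12|u_j|+\rho_j+\rho_1-v_j-\eta c_jz-\delta_j,\qquad F_{h,j}=G_j-\eta q-30h,\\
 f=\max\Big\{\max_{h,j}F_{h,j},\ -30(2H+1)\Big\}.
\end{gathered}
\end{equation}
Each block is either \emph{small}, with $J=1$ and $\delta_1=0$, or \emph{large}, with $J\ge81$ and
\[
 b=2^{-J^3},\qquad \mu=\frac1{100J},\qquad A=\frac{10}{\mu^2},\qquad \delta_j=bA^{Jj}\quad(1\le j\le J+1).
\]
For $J\ge81$ we have $\log_2A=\log_2(10^5J^2)\le J/2$, and hence
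\begin{equation}\label{deltasmall}
 \delta_{J+1}\le2^{-J^3+J^2(J+1)/2}\le3^{-J}.
\end{equation}

The function $f$ is convex and $15$-Lipschitz. Its minimum value $-30(2H+1)$ is attained where $y_1=0$ and every $q$ variable equals $1500H$. This point has norm $1500H^{3/2}$, whatever the block sizes are.

\begin{assumption}\label{as:blocks}
The function $f$ is defined by \eqref{f2}, consecutive large blocks satisfy $J_{h+1}^3\le3^{J_h}$, and one of the following holds:
\begin{itemize}
\item[(i)] $H\ge13$, the first twelve blocks are small, the rest are large, $J_{13}=81$, and $\|x_0\|\le1$;
\item[(ii)] all blocks are large, and $\|x_0\|\le2^{-J_1^3}$.
\end{itemize}
\end{assumption}

This assumption is in force up to Theorem~\ref{thm:tower}. Suppose that $f(x_K)\le-30(H+1)$ for some $K$, and let $K$ be the first such index. For each $k<K$ choose an active piece $F_{h,j}$. We say that step $k$ belongs to block $h$, has type $j$, and has work $t_k/\rho_j(x_k)$. Lemma~\ref{lem:step} applies with $a=12$ and $\Gamma=6$, so this step satisfies
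\begin{equation}\label{step2}
\begin{gathered}
 t\le|u_j|/5,\qquad |u_j^+|\le|u_j|+t/2,\\
 v_j^+=v_j+t,\qquad z^+=z+\eta c_jt,\qquad q^+=q+\eta t.
\end{gathered}
\end{equation}
It multiplies $u_1,\ldots,u_{j-1}$ by $1-t/\rho_1$, multiplies $(u_{j+1},\ldots,u_J,y_{h+1})$ by
\begin{equation}\label{factor2}
 1-t/\rho_1-t/\rho_j\in\big[\tfrac35,\,e^{-t/\rho_j}\big],
\end{equation}
and changes nothing else.

Let $k_h$ be the index of the first step belonging to a block $h'\ge h$, or $K$ if there is none. \emph{Phase $h$} consists of the iterates $k_h,\ldots,k_{h+1}$ and the steps between them. It contains two kinds of steps. Those belonging to block $h$ are its \emph{own} steps. The others belong to earlier blocks. They multiply $y_h$ by a scalar in $(0,1]$ and leave $q$ fixed, and we call them \emph{shrinking} steps. Let $T$ and $W$ be the total length and the total work of the own steps. Over the phase, $\|y_{h+1}\|$ is multiplied by at most $e^{-W}$.

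\begin{lemma}\label{lem:phase}
The following statements hold for each phase.
\begin{itemize}
\item[(a)] At its last iterate, $G_j\le\eta^2T-13$ for every $j$.
\item[(b)] Suppose that $\|y_h\|\le re^{-w}$ at its first iterate, with $r>0$ and $w\ge0$. Suppose also that, for each $j$, the own steps of type $j$ reach total length at least $6r$ before any own step of higher type is taken. Then $1+w+W\ge3^J(1+w)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) At iterate $k_{h+1}$ we have $\|y_{h+1}\|\le1$, and the $q$ variables of later blocks have their initial values. So every piece of a later block is at most $16-30(h+1)$. Either such a piece is active or $k_{h+1}=K$, and therefore $F_{h,j}\le f\le16-30(h+1)$. Now use $q\le1+\eta T$.

(b) For $0\le j<J$, let $w_j$ be $w$ plus the work of the own steps preceding the first own step of type greater than $j$, and let $w_J=w+W$. By \eqref{factor2}, $\rho_j\le re^{-w_{j-1}}$ when type $j$ is first used. Until a higher type is used, $\rho_j$ can increase only in own steps of type $j$, and then by at most $t/2$. Lemma~\ref{lem:sum} with $p=2$ gives
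\[
 w_j-w_{j-1}\ge2\log(3e^{w_{j-1}})\ge2(1+w_{j-1}).
\]
Thus $1+w_j\ge3(1+w_{j-1})$, and $w_0=w$.
\end{proof}

The difficulty is the second hypothesis in (b). Increasing $q$ lowers all the pieces of a block together, so the method could try to cross the block using only its first few pieces. The remaining terms of $G_j$ are there to prevent this. The variable $z$ acts as a clock that gradually favors later pieces. An earlier piece $i$ stays competitive only if $|u_i|$ is comparable to $v_i$. The term $\rho_1$ keeps contracting $u_i$, and restoring $u_i$ increases $v_i$. This competition cannot be sustained for long.

To make this precise, consider a large block and fix $j\le J$. Call an iterate of the phase \emph{$j$-early} if the own steps preceding it all have type at most $j$, and those of type $j$ have total length less than $6b$.

\begin{lemma}\label{lem:clock}
Suppose that block $h$ is large and that $\|y_h\|\le b$ at the start of phase $h$. Then at every $j$-early iterate, $z\le\delta_{j+1}$ and $\rho_1\le\delta_{j+1}$.
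\end{lemma}

\begin{proof}
\emph{Step 1: two invariants.} Throughout the phase, for every $i$,
\begin{equation}\label{inv}
 G_i-\eta z\le16b,\qquad 2v_i-|u_i|\ge-3b .
\end{equation}
Both inequalities hold at the start. Shrinking steps preserve them, because $G_i+\delta_i-\eta z$ and $2v_i-|u_i|$ are positively homogeneous in $y_h$. In an own step, descent implies that $\max_iG_i$ increases by at most $\eta(q^+-q)=\eta^2t$, while $\eta z$ increases by at least $\eta^2t$. Also, by \eqref{step2}, no own step decreases $2v_i-|u_i|$.

Put $z_*=2\delta_j/\mu$, so that $b<z_*\le\delta_{j+1}$ and $23b+\delta_j\le\mu z_*$. At a $j$-early iterate we have $v_j\le7b$. The first invariant, with $i=j$, then gives
\begin{equation}\label{rho1}
 \rho_1\le23b+\delta_j+\eta(1+c_j)z\le4\eta\max(z,z_*).
\end{equation}
So it suffices to bound $z$. By \eqref{step2} and \eqref{rho1}, an own step from a $j$-early iterate increases $z$ by at most $2\eta t\le0.01\max(z,z_*)$.

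\emph{Step 2: the last crossing of $z_*$.} Let $\bar l$ be a $j$-early iterate with $z\ge z_*$. All earlier iterates of the phase are $j$-early too. Choose $l_0\le\bar l$ so that $z\ge z_*$ at iterates $l_0,\ldots,\bar l$, but not at $l_0-1$. Then $z\le1.01z_*$ at $l_0$. From now on we consider only the iterates $l_0,\ldots,\bar l$ and the steps between them.

At each of these iterates, let $\Pi$ be the product of the ratios $z^+/z$ over the own steps taken since $l_0$. Then $\Pi$ starts at $1$, is nondecreasing, and grows by a factor of at most $1.01$ per step. Moreover,
\begin{equation}\label{zPi}
 z\le1.01z_*\Pi .
\end{equation}

For $i<j$ let $Q_i=\|(u_{i+1},\ldots,u_{j-1})\|$, which is zero if $i=j-1$. At the start of an own step of type $i$ we have $G_i\ge G_j$. We also have $\rho_i-\rho_j\le|u_i|+Q_i$, $\eta(c_i-c_j)\ge4\mu$ and $v_j+\delta_j\le\mu z$. Together these give
\begin{equation}\label{active}
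 v_i+3\mu z\le13|u_i|+Q_i .
\end{equation}

\emph{Step 3: the earlier pieces drop out.} We claim that for $i<j$, every own step of type $i$ starts with $\Pi<A^{j-i}$. We use downward induction on $i$. Put $P=A^{j-i-1}$. By the induction hypothesis, no own step with type strictly between $i$ and $j$ starts with $\Pi\ge P$; for $i=j-1$ this is vacuous. Suppose that an own step of type $i$ starts at an iterate $l$ with $\Pi\ge AP$. Let $l_1$ and $l_2$ be the first iterates with $\Pi\ge P$ and $\Pi\ge P/\mu$, respectively, so that $l_1\le l_2\le l$.

From $l_1$ on, $Q_i\Pi/z$ does not increase. Indeed, own steps leave $\Pi/z$ fixed and do not increase $Q_i$, while shrinking steps leave $Q_i/z$ and $\Pi$ fixed. At $l_1$ this quantity is at most $4\eta\cdot1.01P\le P$, by \eqref{rho1}. Hence $Q_i\le\mu z$ from $l_2$ on, and \eqref{active} shows that
\begin{equation}\label{alive}
 v_i+\mu z\le13|u_i|
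\end{equation}
at the start of every own step of type $i$ from $l_2$ on. If \eqref{alive} fails at some iterate, it still fails after a shrinking step or an own step of another type. Since an own step of type $i$ starts at $l$, it follows that \eqref{alive} holds at \emph{every} iterate from $l_2$ to $l$.

On this range consider $Y=2v_i-|u_i|+2\mu z$. By \eqref{inv}, \eqref{alive} and \eqref{rho1},
\begin{equation}\label{Ybounds}
 \mu z\le Y\le26|u_i|\le5z .
\end{equation}
An own step of type $i$ increases $Y$ by at least $3t/2$. Any other own step decreases $|u_i|$ by at least $t|u_i|/\rho_1$. In both cases $Y^+-Y\ge t|u_i|/\rho_1$. Using \eqref{rho1}, \eqref{Ybounds}, $520\eta^2\le1$ and $2\eta t/z\le0.01$, we obtain
\[
 \frac{Y^+}{Y}\ge1+\frac{t}{104\eta z}\ge1+\frac{5\eta t}{z}\ge\Big(1+\frac{2\eta t}{z}\Big)^2\ge\Big(\frac{z^+}{z}\Big)^2 .
\]
So own steps do not decrease $Y/(z\Pi)$, and shrinking steps leave it fixed. By \eqref{Ybounds}, it is at least $\mu^2/(1.01P)$ at $l_2$ and at most $5/(AP)=\mu^2/(2P)$ at $l$. This contradiction proves the claim.

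\emph{Step 4: conclusion.} By the claim and \eqref{zPi}, we have $z\le1.01^2A^{j-1}z_*$ just after the last own step of type less than $j$, or at $l_0$ if there is no such step. Afterwards only own steps of type $j$ increase $z$, by at most $2\eta\cdot6b\le b$ in total. Hence at $\bar l$,
\[
 z\le2A^{j-1}z_*=\frac4\mu A^{j-1}\delta_j\le A^J\delta_j=\delta_{j+1}. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:work}
Under the hypotheses of Lemma~\ref{lem:clock}, $W\ge3^J-1$.
\end{lemma}

\begin{proof}
At a $j$-early iterate we have $v_j\le7b$, and for $i>j$ we have $\rho_i\le b$ and $|v_i|\le b$. By Lemma~\ref{lem:clock},
\[
 G_i-G_j\le21b+\delta_j+\eta\delta_{j+1}-\delta_{j+1}<0\qquad(i>j).
\]
So no own step of type greater than $j$ starts at a $j$-early iterate. There are therefore two cases.

In the first case, for every $j$ the own steps of type $j$ reach total length $6b$ before any higher type is used. Then Lemma~\ref{lem:phase}(b), with $r=b$ and $w=0$, gives the result.

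In the second case, there is a $j$ for which every iterate of the phase is $j$-early. At the last iterate, $G_j\ge-7b-2\eta\delta_{j+1}-\delta_j\ge-1$, so $T\ge1$ by Lemma~\ref{lem:phase}(a). Every own step starts with $\rho_1\le\delta_{J+1}$, so $W\ge T/\delta_{J+1}\ge3^J$ by \eqref{deltasmall}.
\end{proof}

\begin{theorem}\label{thm:tower}
Under Assumptions~\ref{as:descent} and~\ref{as:blocks},
\[
 f(x_k)-\min f>30H\qquad\text{for all }k\le3^{J_H}.
\]
\end{theorem}

\begin{proof}
We may assume that $K$ exists, and we must show that $K>3^{J_H}$. We first check that every large block has $\|y_h\|\le2^{-J_h^3}$ at the start of its phase.

In case (ii) this is assumed for the first block. In case (i), consider a small block. It has $v_1\le1+T$ and $z\le1+\eta T$, so Lemma~\ref{lem:phase}(a) gives
\[
 -1-T-\eta-\eta^2T\le\eta^2T-13,
\]
and hence $T\ge6$. Thus Lemma~\ref{lem:phase}(b) applies with $r=1$. By induction, $\|y_{h+1}\|\le\exp(1-3^h)$ at iterate $k_{h+1}$ for $0\le h\le12$. Since $3^{12}=81^3$, block $13$ satisfies the required bound.

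If a large block $h$ satisfies the bound, then Lemma~\ref{lem:work} shows that at iterate $k_{h+1}$,
\[
 \|y_{h+1}\|\le\exp(1-3^{J_h})\le2^{-3^{J_h}}\le2^{-J_{h+1}^3}.
\]
So all large blocks satisfy it. The last phase therefore has $W\ge3^{J_H}-1$. Each step has work at most $1/5$ by \eqref{step2}, so $K\ge5W>3^{J_H}$.
\end{proof}

\begin{corollary}\label{cor:tower}
Let $H=\lfloor(\kappa/751)^2\rfloor\ge13$. There are an $L$-Lipschitz convex function on a Euclidean space and numbers $R\le\kappa^3$ and $\eps$, with $LR/\eps\le\kappa$, such that the following holds. Every point of the unit ball is within distance $R$ of a minimizer, and every descent sequence starting in that ball needs more than $\tow(H-9)$ steps to reach error $\eps$.
\end{corollary}

\begin{proof}
Use case (i) with $J_{h+1}=3^{J_h/3}$ for $h\ge13$. Then $J_{13}/3=27\ge\tow(3)$ and $J_{h+1}/3\ge2^{J_h/3}$, so $3^{J_H}\ge\tow(H-9)$. With $L=15$, $R=1500H^{3/2}+1$ and $\eps=30H$, we have $LR/\eps\le751\sqrt H\le\kappa$.
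\end{proof}

For a random starting point, the accuracy need not tend to zero at all.

\begin{corollary}\label{cor:random}
For infinitely many $n$ there is a $1$-Lipschitz convex function $f$ on $\R^n$, with a minimizer in the closed unit ball, that has the following property. If $x_0$ is uniformly distributed in the unit ball, then with probability at least $0.99$ every descent sequence from $x_0$ satisfies
\[
 f(x_k)-\min f>1/1500\qquad\text{for all }k\le2^{n/\log n}.
\]
\end{corollary}

\begin{proof}
Use case (ii) with $H=4$, with $J_1$ a large power of $3$, and with $J_{h+1}=3^{J_h/3}$. The function has $n_0\le3J_4$ variables and a minimizer of norm $R=12000$. Add variables on which it does not depend, until there are $n=100R^24^{J_1^3}n_0$ in all.

Let $x_0$ be uniform in the ball of radius $R$. Its projection on the original variables has expected squared norm at most $R^2n_0/n$. By Markov's inequality, the projection has norm at most $2^{-J_1^3}$ with probability at least $0.99$. In that event, Theorem~\ref{thm:tower} shows that the error exceeds $120$ for all $k\le3^{J_4}$.

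Now $3^{J_4}\ge2^{n_0/2}$. Also $\log n\ge J_3/3$, which is doubly exponential in $J_1$, so $n/n_0\le\frac12\log n$ when $J_1$ is large. Finally, replace $f(x)$ by $f(Rx)/(15R)$. This rescaling preserves descent sequences, and $120/(15R)=1/1500$.
\end{proof}

\section{Convergence Results for a Specific Line Search}\label{sec:upper}

One might suspect that a better example would make every descent sequence fail outright, or would make the delay arbitrarily long with $n$ and $\kappa$ fixed. We now show that neither is possible.

Let $f$ be convex and differentiable at $x$, with $g=\grad f(x)\ne0$, and put
\[
 \psi(t)=\frac{f(x)-f(x-tg)}{t^2\|g\|^2}.
\]
We accept $t$ if $1\le\psi(t)\le2$. This test is two-sided like that of \cite{Gol65}, and quadratic in the step like that of \cite{DGG84}. By convexity, $t\psi(t)$ is nonincreasing and tends to $1$ as $t\downarrow0$. So $\psi$ is strictly decreasing where it is positive, and the acceptable steps form an interval of positive length in $(0,1]$.

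The line search draws $\beta$ uniformly from $[1,2]$, independently at each iteration, and bisects $[0,\beta]$. The midpoint $t$ replaces the upper end if $\psi(t)<1$, replaces the lower end if $\psi(t)>2$, and is accepted otherwise. The bracket always contains the acceptable interval, so the search terminates. If a zero gradient is encountered, the method stays at that point.

\begin{lemma}\label{lem:conv}
Let $f$ be convex and $L$-Lipschitz with a minimizer $x^*$, and let $x_0$ have a density. With probability one, $f$ is differentiable at all iterates of this method and $f(x_k)\to\min f$.
\end{lemma}

\begin{proof}
The gradient of a convex function has locally bounded variation. Hence, up to a null set, $\R^n$ is covered by countably many measurable sets on each of which $\grad f$ agrees with a Lipschitz map $V$ \cite[\S\S6.3, 6.6]{EG92}. Let $Z$ be a Borel null set. For fixed $t$, the area formula shows that $\det(I-tDV(x))=0$ for almost every $x$ with $x-tV(x)\in Z$. For fixed $x$, this determinant vanishes for at most $n$ values of $t$. By Fubini's theorem, $\{(x,t):x-t\grad f(x)\in Z\}$ is null. The accepted step is a rational multiple of $\beta$, so by induction each $x_k$ has a density. This proves the differentiability statement.

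Write $g_k=\grad f(x_k)$, which we may assume never vanishes. The condition $\psi\ge1$ gives $\sum_kt_k^2\|g_k\|^2\le f(x_0)-\min f$. If $\sum_kt_k=\infty$, convergence follows from the usual inequality
\begin{equation}\label{classical}
 2\sum_{k<N}t_k\big(f(x_k)-\min f\big)\le\|x_0-x^*\|^2+\sum_{k<N}t_k^2\|g_k\|^2 .
\end{equation}

Otherwise $S_k=\sum_{i\ge k}t_i\to0$, and $x_k$ converges to some $\bar x$. Put $d_k=x_k-\bar x=\sum_{i\ge k}t_ig_i$, so that $\|d_k\|\le LS_k$. The condition $\psi\le2$ gives $f(x_k)-f(\bar x)\le2L^2S_k^2$. We now use the semismoothness of convex functions \cite{Mif77}, in the following elementary form. Since $f(\bar x+d)=f(\bar x)+f'(\bar x;d)+o(\|d\|)$,
\[
 g_k^Td_k\le f(\bar x+2d_k)-f(\bar x+d_k)=f(x_k)-f(\bar x)+o(\|d_k\|)=o(S_k).
\]
Summing $\|d_i\|^2-\|d_{i+1}\|^2\le2t_ig_i^Td_i$ over $i\ge k$ yields $\|d_k\|=o(S_k)$. For $i\ge k$ we also have
\[
 f(\bar x)-\min f\le g_i^T(x_i-x^*)\le g_i^T(\bar x-x^*)+L^2S_k .
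\]
Averaging with weights $t_i/S_k$ gives $f(\bar x)-\min f\le d_k^T(\bar x-x^*)/S_k+L^2S_k$, which tends to zero.
\end{proof}

\begin{theorem}\label{thm:upper}
Fix $n$, positive numbers $L,R,\eps,\theta$, and a density for $x_0$. There is an $N$ such that, for every $L$-Lipschitz convex function on $\R^n$ with a minimizer of norm at most $R$, the method above satisfies $f(x_N)-\min f\le\eps$ with probability at least $1-\theta$.
\end{theorem}

\begin{proof}
Otherwise there are such functions $f_i$, with minimum value $0$, and integers $N_i\to\infty$, for which the error after $N_i$ steps exceeds $\eps$ with probability greater than $\theta$. By the Arzel\`a--Ascoli theorem we may assume that $f_i\to f$ locally uniformly, where $f$ is in the same class and $\min f=0$. Run the method on $f$ and on every $f_i$ with the same $x_0$ and the same values of $\beta$, obtaining iterates $x_k$ and $x_k^i$.

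With probability one all these runs are well defined, and there is a first $K$ with $f(x_K)<\eps$. With probability one, moreover, no trial step in the run on $f$ has $\psi\in\{1,2\}$. This is because, given $x_k$, only two steplengths have that property, and trial steps are rational multiples of $\beta$.

Suppose that $k<K$ and $x_k^i\to x_k$. The gradients $\grad f_i(x_k^i)$ are bounded and their cluster points are subgradients of $f$ at $x_k$, so they converge to $\grad f(x_k)\ne0$. For large $i$, the finitely many line search tests therefore have the same outcomes for $f_i$ as for $f$, and $x_{k+1}^i\to x_{k+1}$. By induction and descent, $f_i(x^i_{N_i})\le f_i(x_K^i)<\eps$ for all large $i$. The failure probabilities thus tend to zero, which is a contradiction.
\end{proof}

\section{Comparison with Complexity Results for Subgradient Methods}\label{sec:subgradient}

Inequality \eqref{classical} holds for any subgradients and any positive steplengths. With $t_k=R/(L\sqrt N)$, it shows that one of the first $N$ iterates has error at most $LR/\sqrt N$. For the functions in Corollary~\ref{cor:random}, nine million such steps reach error $1/1500$ in every dimension. Wherever $f$ is differentiable, these steps use the same direction as a descent sequence does. The restriction responsible for the bound $2^{n/\log n}$ is that $f$ may not increase. Nor is descent expensive in itself, since the stability centers of the proximal bundle method decrease $f$ and have polynomial complexity \cite{Kiw00}. The cost comes from requiring descent along a single gradient.

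Asl and Overton explained the failure on \eqref{AO} by noting that the Armijo condition makes the steplengths summable. Lemma~\ref{lem:conv} shows that this kind of failure can be avoided. The lower bounds show that extremely long runs of extremely short steps cannot be. They also bear on the role of precision, which was raised in \cite[\S4]{AO20}. Take $m=3$ and $p=30$ in Theorem~\ref{thm:fixed}. The function has six variables, Lipschitz constant below $5$ and a minimizer of norm below $1140$. Yet every successful descent sequence from the unit ball contains a steplength of at most $e^{-900}$, which is less than the smallest positive IEEE double precision number.

\section{Concluding Remarks}\label{sec:conclusion}

A small Armijo parameter can rescue the gradient method on \eqref{AO}. For general nonsmooth convex functions, neither this nor any other monotone choice of steplengths gives a reasonable worst-case guarantee. The bound of order $\kappa^2$ for prescribed steplengths becomes at least a tower whose height has order $\kappa^2$.

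The lower bounds concern exact gradients and exact descent. They do not cover nonmonotone line searches, perturbed directions, or methods that land on a kink and then use the whole subdifferential. We have also not found a matching upper bound, since the proof of Theorem~\ref{thm:upper} gives no estimate of $N$. In particular, we do not know whether some monotone line search has complexity polynomial in $\kappa$ for each fixed $n$; by Corollary~\ref{cor:fixed}, the degree would be at least $n$ when $n$ is even. Finally, conjugate gradient and limited-memory quasi-Newton directions fall outside Assumption~\ref{as:descent}. It would be interesting to know whether a suitable monotone line search gives their standard versions polynomial complexity on this class.

\end{document}
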